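\documentclass[11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\clip}{\operatorname{clip}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title[A Critical Dimension for Non-Linear Filters]{A Critical Dimension for Unique Ergodicity of Non-Linear Filters with Long-Memory Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We locate a phase transition in the ergodicity of non-linear filters. The signal consists of $N$ independent fractionally integrated Gaussian noises with memory parameter $d\in(0,1/2)$ and an independent symmetric Markov chain of signs. Their product is observed in Gaussian noise of any positive variance. If $Nd^2<2$, the filter is uniquely ergodic for every switching probability in $(0,1/2)$. If $Nd^2>2$, it has several invariant measures once the switching probability is small enough. This channel is nearly the worst one: if $N\le 2/d^2-8$, the filter is uniquely ergodic for every memoryless channel with a density.
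\end{abstract}

\maketitle

\section{Introduction}
A filter with noisy observations is expected to inherit ergodicity from its signal. This is known when the signal forgets its initial state in total variation. For regular channels it is also known when the signal contracts fast enough, as in the reachability theorem of Demirci and Y\"uksel \cite{DY}. Gaussian signals with long memory do neither.

We show that for these signals the answer depends on the dimension. Take $N$ independent fractionally integrated noises with memory parameter $d\in(0,1/2)$, multiply them by a Markov sign that switches rarely enough, and observe the result in Gaussian noise. The filter is uniquely ergodic if $N<2/d^2$ and is not if $N>2/d^2$. For $N\le 2/d^2-8$, no memoryless channel with a density can destroy unique ergodicity.

\section{Notation and preliminaries}\label{sec:not}
Fix $N\ge1$ and $d\in(0,1/2)$, and let $H=d+1/2$ be the Hurst index. Write $(1-z)^{-d}=\sum a_kz^k$ and $(1-z)^{d}=\sum c_kz^k$. For i.i.d.\ standard Gaussian vectors $\xi_n\in\R^N$, put
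\[
U_n=\sum_{k\ge0}a_k\xi_{n-k},\qquad n\in\mathbb Z .
\]
The coordinates of $U$ are independent ARFIMA$(0,d,0)$ processes \cite{GJ,Ho}, with spectral density $|1-e^{i\omega}|^{-2d}$ relative to $d\omega/2\pi$. The pasts of $U$ and $\xi$ generate the same $\sigma$-field. Let $S$ be a stationary Markov chain on a finite set $\mathbb S$, independent of $\xi$, with positive transition probabilities.

To obtain a Markov state we keep all forecasts $\hat U_n(k)=\sum_{j\ge k}a_j\xi_{n+k-j}$, $k\ge0$. Their variances are $O(k^{2d-1})$, so $\hat U_n(k)\to0$ almost surely as $k\to\infty$. Moreover,
\[
\hat U_n(0)=U_n,\qquad \hat U_{n+1}(k)=\hat U_n(k+1)+a_k\xi_{n+1}.
\]
Thus $X_n=(\hat U_n,S_n)$ is a Feller chain on the Polish space $\X=c_0(\mathbb Z_+;\R^N)\times\mathbb S$. We denote its kernel by $\T$. Two solutions of the recursion driven by the same noise approach each other. Hence the law of $X_n$ converges weakly, from every initial state, to a unique invariant measure $\mu$.

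The observations take values in a Polish space $\mathbb Y$. Given the signal, they are independent, and $Y_n$ has law
\[
\Q(dy\mid X_n)=q(U_n,S_n,y)\,\varphi(dy).
\]
Here $\varphi$ is a probability measure and $q\ge0$ is measurable. We write $\Pr$ and $\E$ for the stationary model, $\Pr_x$ and $\E_x$ for the model started at $x$, and $Y_1^n=(Y_1,\dots,Y_n)$.

The filter $Z_n=\Pr(X_n\in\cdot\mid Y_1^n)$ obeys Bayes' recursion $Z_{n+1}=F(Z_n,Y_{n+1})$. It is a Markov chain on the space $\Z$ of probability measures on $\X$. It is \emph{uniquely ergodic} if its kernel has exactly one invariant probability measure. Define the completed $\sigma$-fields
\[
\cX_n=\sigma(X_t:t\le n),\qquad \cY_n=\sigma(Y_t:t\le n),\qquad \cG_n=\bigcap_{m\le n}(\cY_n\vee\cX_m).
\]
Every invariant measure of the filter has barycenter $\mu$. Kunita's criterion \cite{Ku}, in the form of \cite[Theorem 1.1]{vH12}, therefore says that
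\begin{equation}\label{kunita}
\text{the filter is uniquely ergodic}\iff \cG_0=\cY_0 .
\end{equation}
In that case martingale convergence also gives filter stability: for bounded measurable $f$,
\[
\E\bigl|\E[f(X_n)\mid X_0,Y_1^n]-\E[f(X_n)\mid Y_1^n]\bigr|\to0 .
\]
By stationarity and a monotone class argument, $\cG_0=\cY_0$ follows if, for every $k$,
\begin{equation}\label{local}
\E[f\mid\cG_k]=\E[f\mid\cY_k]\quad\text{for all bounded measurable functions $f$ of $(U_1^k,S_1^k)$.}
\end{equation}

We use three classical results.
\begin{itemize}
\item[(F1)] (Widom \cite{Wi}.) Let $b$ be a positive $C^2$ function on the circle with geometric mean $G$, and let $\alpha>-1/2$. The $n\times n$ Toeplitz determinant with symbol $|1-e^{i\omega}|^{2\alpha}b(\omega)$ is asymptotic to a positive constant times $G^nn^{\alpha^2}$.
\item[(F2)] (Helson and Szeg\H{o} \cite{HS}.) In $L^2(|1-e^{i\omega}|^{2d}d\omega)$, the spans of $\{e^{it\omega}\}_{t\le0}$ and $\{e^{it\omega}\}_{t>0}$ make a positive angle.
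\item[(F3)] (Nelson, Gebelein; see \cite{Ja}.) Consider two jointly Gaussian vectors whose linear functionals have correlation at most $\rho$. Let $f$ be a function of the first and $g$ a function of the second. Then $\E|fg|\le\|f\|_{1+\rho}\|g\|_{1+\rho}$. If $f$ is orthogonal to all affine functions of the first vector, then $|\E fg|\le\rho^2\|f\|_2\|g\|_2$.
\end{itemize}

\subsection{Literature Review}
The uniqueness question goes back to Blackwell \cite{Bl}, and Chigansky and van Handel \cite{CvH} settled it for countable state and observation spaces. Kunita \cite{Ku} asserted uniqueness for signals with trivial tail, but his proof has a gap \cite{BCL}. Van Handel proved the assertion for absolutely regular signals and positive observation densities \cite{vH09}. He then disproved it in general, using a random walk in random scenery \cite{vH12}. Rebeschini and van Handel \cite{RvH} found a phase transition in a model with infinitely many observations per time step.

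Two approaches go beyond absolute regularity of the signal. Tong and van Handel \cite{TvH} use local absolute regularity, or a coupling of the signal with square-summable distances. Demirci and Y\"uksel \cite{DY} show, among other results, that a reachable filter state suffices when the signal is a Wasserstein contraction on a compact space and the channel is Lipschitz in total variation. Neither approach covers $U$. It is not absolutely regular, and the mean square distance between two copies with the same future noise decays only like $n^{2d-1}$. Such signals are standard in stochastic volatility \cite{BCdL}; filtering equations with fractional noises are studied in \cite{CCI}.

Our transition is an analogue of the one in one-dimensional Ising and percolation models with inverse-square interaction \cite{Th,FS,NS,AN,IN}. Here the interaction has random signs and is dependent across all scales. We borrow overlapping blocks from Duminil-Copin, Garban and Tassion \cite{DGT}, and the recursive use of a Bhattacharyya parameter from coding theory \cite{Ar}. Lemma~\ref{lem:cut} adapts the size-biasing argument for multiplicative cascades \cite{KP}. Couplings with large mean lifetime were used for $g$-measures in \cite{Be,BCJO}. The entropy argument in Lemma~\ref{lem:dark} and its use through observability follow \cite{COC,vHo}.

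\section{Main Results}

\subsection{The critical dimension}
\begin{assumption}\label{ass}
We have $\mathbb S=\{-1,1\}$, the chain $S$ changes sign at each step with probability $\varepsilon\in(0,1/2]$, and
\[
Y_n=S_nU_n+\sigma W_n .
\]
Here $\sigma>0$, and the $W_n$ are i.i.d.\ standard Gaussian vectors independent of the signal.
\end{assumption}

The symmetry $(U,S)\mapsto(-U,-S)$ gives $\E[S_n\mid\cY_n]=0$. The question is whether an observer who is told the state once can follow the sign forever.

\begin{theorem}[\textbf{Critical Dimension}]\label{thm:main}
Let Assumption~\ref{ass} hold, and fix $d\in(0,1/2)$, $\sigma>0$ and $\delta\in(0,1)$.
\begin{itemize}
\item[(i)] If $Nd^2<2$, the filter is uniquely ergodic for every $\varepsilon\in(0,1/2)$.
\item[(ii)] If $Nd^2>2$, then for all sufficiently small $\varepsilon>0$ the filter is not uniquely ergodic, and
\begin{equation}\label{order}
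\E\bigl|\E[S_n\mid X_0,Y_1^n]\bigr|\ge1-\delta\qquad\text{for all }n .
\end{equation}
\item[(iii)] If $N$ is sufficiently large, the conclusions of (ii) hold for every $\varepsilon\in(0,1/2]$.
\end{itemize}
\end{theorem}

\begin{corollary}
Fix $d\in(0,1/2)$ and $\sigma>0$, and let $N$ be sufficiently large. Observe the linear Gaussian signal $\hat U$ through the channel $\frac12\mathcal N(U_n,\sigma^2I)+\frac12\mathcal N(-U_n,\sigma^2I)$. Then its filter is not uniquely ergodic.
\end{corollary}

\begin{proof}
Take $\varepsilon=1/2$, so that the signs are i.i.d. For $m<0$, the signs up to time $m$ are independent of $S_0$ given $\cY_0\vee\sigma(U_t:t\le m)$. By \eqref{order}, the conditional mean of $S_0$ given this $\sigma$-field has $L^1$ norm at least $1-\delta$. Since $\E[S_0\mid\cY_0]=0$, criterion \eqref{kunita} for the signal $\hat U$ gives the claim.
\end{proof}

\begin{remark}
The threshold is $\kappa=1$, where $\kappa=Nd^2/2$. Given $n$ values of $U$ on each side of a site, the test for a sign change at that site has Bhattacharyya coefficient of order $n^{-\kappa}$. There are about $n$ sites at which such a test can fail.
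\end{remark}

\begin{remark}\label{rem:reach}
For the metric $\|u-u'\|_\infty+\mathbf 1_{s\ne s'}$, the kernel $\T$ is non-expansive in Wasserstein distance, and the channel of Assumption~\ref{ass} is Lipschitz in total variation. This is the contraction hypothesis of \cite{DY} with constant one, on a non-compact space. Reachability does not restore uniqueness here. Part (ii) remains true if each observation is erased independently with a fixed probability in $(0,1)$; see the end of Section~\ref{sec:above}. Long runs of erasures then make $\mu$ a reachable, aperiodic state of the filter.
\end{remark}

\subsection{Arbitrary channels}
The next result needs neither positivity nor continuity of $q$.

\begin{theorem}[\textbf{Unique Ergodicity for Every Channel}]\label{thm:all}
If $Nd\tan(\pi d)<2\pi$, the filter is uniquely ergodic for every chain $S$ and every channel $\Q$ as in Section~\ref{sec:not}.
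\end{theorem}

Since $\pi d\cot(\pi d)=1-2\sum_{k\ge1}d^2/(k^2-d^2)>1-4d^2$, the hypothesis holds whenever $N\le2/d^2-8$. It also holds for $N=1$ and $d\le0.475$.

\begin{remark}
We do not settle the case $Nd^2=2$ of Theorem~\ref{thm:main}. For general channels, the range $2\pi/(d\tan\pi d)\le N\le2/d^2$ remains open. It contains at most eight values of $N$.
\end{remark}

\section{Proofs of the Main Theorems}
Intervals are intervals of integers, and $\nabla$ is the difference operator. The letter $K$ denotes constants that depend only on $d$ and $N$, unless stated otherwise.

\subsection{Three lemmas}
Let $r$ be the covariance function of one coordinate of $U$. Let $A$ be the convolution operator with symbol $|1-e^{i\omega}|^{2d}$, and write its off-diagonal entries as $-J(t-t')$. The formulas in \cite{Ho}, written as Beta integrals, are
\[
r(t)=\frac{\sin\pi d}{\pi}\int_0^1x^{|t|+d-1}(1-x)^{-2d}dx,\qquad
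J(t)=\frac{\sin\pi d}{\pi}\int_0^1x^{|t|-d-1}(1-x)^{2d}dx .
\]
Both are positive, $J(t)\le K|t|^{-1-2d}$, and $|\nabla^kr(t)|\le K(1+|t|)^{2d-1-k}$ for $k=0,1,2$. The rows of $A$ sum to zero, and $x^{2d}\le L^{-2d}(1+L^2x^2)$. So, for finitely supported $g$ and $L>0$,
\begin{equation}\label{energy}
\langle g,Ag\rangle=\sum_{t<t'}J(t'-t)(g_t-g_{t'})^2\le L^{-2d}\sum_t\bigl(g_t^2+L^2|\nabla g_t|^2\bigr).
\end{equation}
For finitely supported $\phi$, put $\|\phi\|_*^2=\sum\phi_t\phi_{t'}r(t-t')$. Parseval's identity and the Cauchy--Schwarz inequality give $|\langle\phi,g\rangle|\le\|\phi\|_*\langle g,Ag\rangle^{1/2}$. Hence
\begin{equation}\label{dual}
|\langle\phi,g\rangle|\le KL^{1/2-d}\|\phi\|_*\quad\text{if $|g|\le1$, $|\nabla g|\le1/L$ and $g$ is supported on $O(L)$ sites.}
\end{equation}

\begin{lemma}\label{lem:cor}
Let $L,m\ge1$. Let $\phi$ be supported in an interval $I$ of at most $2L$ sites, and let $\psi$ be finitely supported at distance at least $mL$ from $I$. Then
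\[
\Bigl|\sum_{i,t}\phi_i\psi_t\,r(t-i)\Bigr|\le Km^{-\alpha}\|\phi\|_*\|\psi\|_*,\qquad\alpha=\tfrac12-d .
\]
If $\psi$ is also supported in an interval of at most $2L$ sites, one can take $\alpha=1-2d$. If $\sum\phi_i=0$, then $\alpha$ can be increased by one in either case.
\end{lemma}

\begin{proof}
We may assume $m\ge8$ and $\|\phi\|_*=\|\psi\|_*=1$. Put $g(t)=\sum_i\phi_ir(t-i)$. Let $t$ be at distance $D\ge4L$ from $I$. Multiply $r(t-\cdot)$ and $\nabla r(t-\cdot)$ by a piecewise linear cutoff that equals one on $I$ and vanishes at distance $L$ from it. Then \eqref{dual} gives
\[
|g(t)|+D|\nabla g(t)|\le KL^{1/2-d}D^{2d-1}.
\]
If $\sum\phi_i=0$, we can first subtract from the two functions their values at a point of $I$. This gains a factor $L/D$.

If $\psi$ is supported in a short interval, cut $g$ off around that interval and apply \eqref{dual} again. In general, split $g$ by a piecewise linear partition of unity into pieces supported at distance between $D/2$ and $2D$ from $I$, where $D=mL,2mL,4mL,\dots$. By \eqref{dual} at scale $D$, each piece contributes at most $K(L/D)^{1/2-d}$, or $K(L/D)^{3/2-d}$ if $\sum\phi_i=0$. Now sum over $D$.
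\end{proof}

For $x=(u,s)\in\X$, define $\Delta_k(x)=\sum_{j<k}c_ju(k-j)$. Under $\Pr_x$,
\begin{equation}\label{white}
\sum_{j<k}c_jU_{k-j}=\xi_k+\Delta_k(x),\qquad k\ge1 .
\end{equation}

\begin{lemma}\label{lem:delta}
We have $k\,\E|\Delta_k(X_0)|^2\to Nd\tan(\pi d)/\pi$.
\end{lemma}

\begin{proof}
The coefficient of $\xi_{-i}$ in $\Delta_k(X_0)$ is $\sum_{j<k}c_ja_{n-j}$, where $n=k+i$. Put $t_j=jc_j(n-j+1)a_{n-j+1}$. The recursions $(j+1)c_{j+1}=(j-d)c_j$ and $(j+1)a_{j+1}=(j+d)a_j$ give $t_{j+1}-t_j=-dn\,c_ja_{n-j}$. The coefficient is therefore $-t_k/(dn)$. Since $a_i\sim i^{d-1}/\Gamma(d)$ and $c_k\sim k^{-1-d}/\Gamma(-d)$,
\[
\E|\Delta_k(X_0)|^2=\frac{Nk^2c_k^2}{d^2}\sum_{i\ge0}\frac{(i+1)^2a_{i+1}^2}{(k+i)^2}
\sim\frac{N\sin^2\pi d}{\pi^2k}\int_0^\infty\frac{t^{2d}\,dt}{(1+t)^2}.
\]
The integral equals $2\pi d/\sin(2\pi d)$.
\end{proof}

Let $\pi_n^+=\Pr(X_n\in\cdot\mid\cG_n)$ and $\pi_n^-=\Pr(X_n\in\cdot\mid\cY_n)$. For a bounded measurable function $f$ of $X_1^k$, put $q_f(x,y_1^k)=\E_x[f\prod_{i\le k}q(U_i,S_i,y_i)]$.

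\begin{lemma}\label{lem:dark}
\begin{itemize}
\item[(a)] We have
\[
\E[f\mid\cG_k]=\E[f\mid\cG_0\vee\sigma(Y_1^k)]=\frac{\int q_f(x,Y_1^k)\,\pi_0^+(dx)}{\int q_1(x,Y_1^k)\,\pi_0^+(dx)} .
\]
The same holds with $\cY,\pi^-$ in place of $\cG,\pi^+$. In particular, $\pi^\pm_{n+1}=F(\pi_n^\pm,Y_{n+1})$.
\item[(b)] The conditional laws of $Y_1^k$ given $\cG_0$ and given $\cY_0$ coincide.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For any $\mathcal H\subset\cX_0\vee\cY_0$, Bayes' formula expresses $\E[f\mid\mathcal H\vee\sigma(Y_1^k)]$ as the displayed ratio, with $\Pr(X_0\in\cdot\mid\mathcal H)$ in place of $\pi_0^+$. Take $\mathcal H=\cY_0\vee\cX_{-m}$ and let $m\to\infty$. By reverse martingale convergence, the numerator and denominator converge in $L^1(\Pr\otimes\varphi^{\otimes k})$ to those for $\mathcal H=\cG_0$. The joint law of the past and $Y_1^k$ is absolutely continuous with respect to this product, and under it the limiting denominator is positive. So the ratios converge in probability, which proves (a).

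(b) By \eqref{white} and Lemma~\ref{lem:delta}, the mutual information satisfies
\[
I(X_0;Y_1^n)\le I(X_0;U_1^n,S_1^n)\le\tfrac12\sum_{i\le n}\E|\Delta_i(X_0)|^2+\log|\mathbb S|=O(\log n).
\]
The chain rule and stationarity give $I(X_0;Y_1^{nk})=\sum_{m<n}I(X_{-mk};Y_1^k\mid Y_{1-mk}^0)$. The summands thus tend to zero along a subsequence. Along it, Pinsker's inequality shows that for each Borel set $E$,
\[
\Pr(Y_1^k\in E\mid X_{-mk},Y_{1-mk}^0)-\Pr(Y_1^k\in E\mid Y_{1-mk}^0)\to0\quad\text{in }L^1 .
\]
By the Markov property, the first term equals $\Pr(Y_1^k\in E\mid\cY_0\vee\cX_{-mk})$. Martingale convergence finishes the proof.
\end{proof}

\subsection{Below the critical dimension}
We show that the process $U$ can be cut at a random site, so that the sign to the right of the cut becomes free, without making unlikely events likely.

Let $A_I$ be the restriction of $A$ to a finite interval $I$. Let $P_I$ be the law of a centered Gaussian field $(V_t)_{t\in I}$ in $\R^N$ whose coordinates are independent with covariance $A_I^{-1}$. By the interpolation formula for stationary sequences \cite{Ro},
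\begin{equation}\label{interp}
U_t=V_t+h_t\quad(t\in I),\qquad h_t=\E[U_t\mid U_i,\ i\notin I],
\end{equation}
where $V$ has law $P_I$ and is independent of $(U_i)_{i\notin I}$. We also have
\begin{equation}\label{green}
0\le A_I^{-1}(t,t')\le r(t-t').
\end{equation}
Indeed, $A_I$ is strictly diagonally dominant with negative off-diagonal entries, so its inverse is nonnegative. Also $Ar=\delta_0$, so $A_Ir(\cdot-t')\ge\delta_{t'}$ on $I$.

\begin{lemma}\label{lem:cut}
Suppose $\kappa=Nd^2/2<1$. Let $I=(0,4n]$, $Q_j=P_{(0,j]}\otimes P_{(j,4n]}$ and $\bar Q=n^{-1}\sum_{n<j\le2n}Q_j$. Then the laws of $\ell_n=d\bar Q/dP_I$ under $\bar Q$ form a tight sequence.
\end{lemma}

\begin{proof}
A \emph{bond} is a pair $t<t'$ in $I$. It has length $t'-t$ and \emph{crosses} $j$ if $t\le j<t'$. For a set $\cB$ of bonds, put $\Phi_\cB=\sum_{\cB}J(t'-t)\langle V_t,V_{t'}\rangle$. Let $\Phi_j$ be this sum over all bonds crossing $j$. By (F1), $D_m=\det A_{(0,m]}$ is comparable to $m^{d^2}$. Hence
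\[
\frac{dQ_j}{dP_I}=\Bigl(\frac{D_jD_{4n-j}}{D_{4n}}\Bigr)^{N/2}e^{-\Phi_j}\le Kn^\kappa e^{-\Phi_j}.
\]
Fix $j\in(n,2n]$. For $s=1,2,4,\dots\le n$, let $\cB_s$ consist of the bonds with $t\le j-2s$ and $t'>j+2s$. Then
\begin{equation}\label{split}
\ell_n\le Kn^{\kappa-1}e^{-\Phi_j}+K\sum_se^{-\Phi_{\cB_s}}\Psi_s,\qquad
\Psi_s=n^{\kappa-1}\sum_{\substack{n<i\le2n\\ s\le|i-j|<2s}}e^{-(\Phi_i-\Phi_{\cB_s})}.
\end{equation}
We bound these terms under $Q_j$, uniformly in $j$ and $n$.

\emph{Step 1: variances.} The sum of $r(t-t')$ over two intervals of lengths $R\le R'$ is at most $KR(R')^{2d}$. Take two sets of bonds crossing $j$, with lengths in $[R,2R)$ and $[R',2R')$. The two sides of $j$ are independent under $Q_j$. By \eqref{green}, the corresponding sums are centered and have covariance at most
\[
K(RR')^{-1-2d}\bigl(R(R')^{2d}\bigr)^2=K(R/R')^{1-2d}.
\]
Summing over dyadic lengths gives
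\begin{equation}\label{var}
\E_{Q_j}\Phi_j^2\le K\log(2n),\qquad \E_{Q_j}\Phi_{\cB_s}^2\le K\log(2n/s).
\end{equation}

\emph{Step 2: the mean of $\Psi_s$.} Take $i$ in the sum defining $\Psi_s$. The sites $i$ and $j$ cut $I$ into consecutive intervals $I_1,I_2,I_3$. The length of $I_2$ is comparable to $s$, and the other two lengths are comparable to $n$. Let $\mathcal C$ be the set of bonds from $I_1$ to $I_3$ that are not in $\cB_s$, and let $Q'=P_{I_1}\otimes P_{I_2}\otimes P_{I_3}$. The sum $\Phi_i-\Phi_{\cB_s}$ runs over $\mathcal C$ and over the bonds that cross $i$ but not $j$. The latter bonds turn $Q_j$ into $Q'$, up to a ratio of determinants. By (F1),
\[
\E_{Q_j}e^{-(\Phi_i-\Phi_{\cB_s})}\le Ks^{-\kappa}\,\E_{Q'}e^{-\Phi_{\mathcal C}}=Ks^{-\kappa}\prod_l(1-\rho_l^2)^{-N/2}.
\]
Here the $\rho_l$ are the singular values of $A_{I_1}^{-1/2}J_{\mathcal C}A_{I_3}^{-1/2}$, and $J_{\mathcal C}$ is the matrix of couplings in $\mathcal C$.

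Each bond in $\mathcal C$ has length at least $s$ and an endpoint within $2s$ of $j$. As in Step 1, the bonds of $\mathcal C$ with length in $[R,2R)$ give a sum of variance at most
\[
KR^{-2-4d}s^{1+2d}R^{1+2d}=K(s/R)^{1+2d}.
\]
Thus $N\sum\rho_l^2=\E_{Q'}\Phi_{\mathcal C}^2\le K$. Next, for $u$ supported in $I_1$ and $v$ supported in $I_3$,
\[
|\langle u,J_{\mathcal C}v\rangle|\le\bigl|\langle|u|,A|v|\rangle\bigr|\le\rho_*\langle u,Au\rangle^{1/2}\langle v,Av\rangle^{1/2},
\]
where $\rho_*<1$ depends only on $d$. This follows from (F2), because taking absolute values does not increase the quadratic form in \eqref{energy}. Hence $\rho_l\le\rho_*$ for all $l$, and the product is bounded. We conclude that $\E_{Q_j}\Psi_s\le K(s/n)^{1-\kappa}$.

\emph{Step 3.} The first term of \eqref{split} is tight by \eqref{var}. The fourth moment of a Gaussian quadratic form is at most a constant times its squared second moment. So, by \eqref{var} and a union bound, for $u\ge1$ the event
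\[
-\Phi_{\cB_s}\le u+\tfrac{1-\kappa}2\log(n/s)\quad\text{for all }s
\]
has $Q_j$-probability at least $1-K/u$. The expectation of the second term of \eqref{split} over this event is at most $Ke^u\sum_s(s/n)^{(1-\kappa)/2}\le Ke^u$. Markov's inequality gives tightness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We verify \eqref{local} separately for functions that are odd and even under $(U,S)\mapsto(-U,-S)$.

\emph{Odd functions.} Let $f_t$ be $f$ evaluated on the times $(t-k,t]$, and let $\hat f_t=\E[f_t\mid\cG_t]$. For $t>0$, fix a version of $\hat f_t$ that is a function of $(U_i,S_i)_{i\le0}$ and $(Y_i)_{i\le t}$. Suppose that $\E\hat f_0^2>0$. By the ergodic theorem, the events
\[
E_n=\Bigl\{\sum_{2n+k<t\le3n}\hat f_tf_t>0\Bigr\}
\]
satisfy $\Pr(E_n^c)\to0$.

Use \eqref{interp} with $I=(0,4n]$. Let $\chi$ be a piecewise linear cutoff that equals one on $[n,3n]$ and vanishes outside $[n/2,7n/2]$. Let $\mathsf P'$ be the law of $(U,S,W)$ when $U$ is replaced on $I$ by $V+(1-\chi)h$. On the support of $\chi$, Lemma~\ref{lem:cor} with $L=1$ gives $\E|h_t|^2\le Kn^{2d-1}$ and $\E|\nabla h_t|^2\le Kn^{2d-3}$. By \eqref{energy} with $L=n$, the relative entropy of $\mathsf P'$ with respect to $\Pr$ is
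\[
\tfrac12\E\langle\chi h,A\chi h\rangle\le K .
\]
Hence $\mathsf P'(E_n^c)\to0$. Obtain $\mathsf Q_j$ from $\mathsf P'$ by giving $V$ the law $Q_j$, and let $\bar{\mathsf Q}$ be the average over $j\in(n,2n]$. For every $u>0$ we have $\bar{\mathsf Q}(E_n^c)\le u\mathsf P'(E_n^c)+\bar Q(\ell_n>u)$. Lemma~\ref{lem:cut} therefore gives $\bar{\mathsf Q}(E_n^c)\to0$.

Now change the signs of $U_t$ and $S_t$ for all $t>j$. This fixes $Y$ and the signal up to time $0$, so it maps $E_n$ into $E_n^c$. Under $\mathsf Q_j$ it preserves the law of $(U_t)_{t\le3n}$. It changes the law of $S$ by a density between $\varepsilon$ and $1/\varepsilon$. Thus $\bar{\mathsf Q}(E_n^c)\ge\varepsilon\bar{\mathsf Q}(E_n)$, a contradiction. So both sides of \eqref{local} vanish.

\emph{Even functions.} For $1\le i\le k$ put $\tilde U_i=S_0U_i$ and $\tilde S_i=S_0S_i$, so that $Y_i=\tilde S_i\tilde U_i+\sigma W_i$. The vectors $\tilde S$ and $W_1^k$ are independent of each other and of $\sigma(\tilde U)\vee\cX_0\vee\cY_0$. Let $\nu$ be the difference of the conditional laws of $\tilde U$ given $\cG_0$ and given $\cY_0$. Gaussian convolution is injective, so Lemma~\ref{lem:dark}(b) gives
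\[
\sum_{s\in\{-1,1\}^k}\Pr(\tilde S=s)\,s_*\nu=0,
\]
where $s$ acts by changing signs. Decompose $\nu$ according to the characters of $\{-1,1\}^k$. The operator above multiplies the component indexed by a set $E\subset\{1,\dots,k\}$ by $\E\prod_{i\in E}\tilde S_i$. This is a power of $1-2\varepsilon\ne0$, so $\nu=0$.

Thus $(\tilde U,\tilde S,Y_1^k)$ has the same conditional law given $\cG_0$ and given $\cY_0$. An even $f$ is a function of $(\tilde U,\tilde S)$, and \eqref{local} follows from Lemma~\ref{lem:dark}(a).
\end{proof}

\subsection{Above the critical dimension}\label{sec:above}
We build estimators of the signs on longer and longer blocks. Each one also reports a confidence, which is added to the evidence from the next range of scales.

Fix $N_0\le N$ with $\kappa:=N_0d^2/2>1$, and let $\Pi$ be the projection onto the first $N_0$ coordinates. In this subsection the constants $K$ depend only on $d$ and $N_0$. Replacing $W_i$ by $S_iW_i$, we may write $Y_i=S_i(U_i+\sigma W_i)$.

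The \emph{data} at site $i$ are $U_i$, $W_i$ and $S_{i-1}S_i$. The last two are i.i.d.\ in $i$ and independent of $U$. By conditioning on $U$, we can therefore apply (F3) to functions of the data on disjoint sets, with $\rho$ given by Lemma~\ref{lem:cor}. The group $O(N_0)\times O(N-N_0)$ acts on $U$, $W$ and $Y$ and preserves their joint law. The words \emph{invariant} and \emph{equivariant} refer to this action.

\begin{lemma}\label{lem:test}
Let $\ell\ge K$ and $1\le M\le\ell^{2d}$ be integers. Put $V_t=\ell^{-H}\sum_{t\ell<i\le(t+1)\ell}\Pi U_i$, and let $V_-=(V_t)_{-M-2\le t\le-3}$ and $V_+=(V_t)_{2\le t\le M+1}$. There is an invariant bilinear form $T$ of norm at most $K$ such that
\[
\E e^{-T(V_-,V_+)}\le KM^{-\kappa}.
\]
\end{lemma}

\begin{proof}
Let $p$ be the density of $(V_-,V_+)$, and set $T(v,v')=\frac12\log[p(v,v')/p(v,-v')]$. Let $\Sigma$, $\Sigma_-$ and $\Sigma_+$ be the covariance matrices of one coordinate of $(V_-,V_+)$, $V_-$ and $V_+$. Then $T$ is invariant and bilinear, its norm is at most $\|\Sigma^{-1}\|$, and a Gaussian integral gives
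\[
\E e^{-T}=\Bigl(\frac{\det\Sigma}{\det\Sigma_-\det\Sigma_+}\Bigr)^{N_0/2}.
\]

Fractional Gaussian noise has spectral density $f_H(\omega)=|1-e^{i\omega}|^2\sum_k|\omega+2\pi k|^{-2-2d}$, and its law is unchanged by taking normalized block sums. The function $f_H$ is bounded below by some $c>0$, and $f_H-|1-e^{i\omega}|^{-2d}$ is bounded. So the three matrices are within $K\ell^{-2d}$, in operator norm, of those of fractional Gaussian noise. Thus $\|\Sigma^{-1}\|\le K$, and passing to fractional Gaussian noise changes each log-determinant by at most $KM\ell^{-2d}\le K$.

For fractional Gaussian noise, inserting the four missing variables multiplies $\det\Sigma$ by at least $c^4$ and produces a Toeplitz determinant of size $2M+4$. The function $|1-e^{i\omega}|^{2d}f_H$ is positive and $C^2$. By (F1), the ratio of determinants is at most $KM^{-d^2}$.
\end{proof}

For a given length $L$, write $B_j=L^{-H}\sum_{jL<i\le(j+1)L}\Pi U_i$. The next lemma says that, after averaging, a local error only changes the gain. It is a version of Taqqu's reduction principle \cite{Ta} that is uniform in $L$.

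\begin{lemma}\label{lem:avg}
Let $\zeta_0$ be an equivariant $\R^{N_0}$-valued function of the data in $(0,2L]$ with $\|\zeta_0\|_2\le v$. Let $\zeta_j$ be its shift by $jL$. There is a number $\beta$ with $|\beta|\le Kv$ such that, for all integers $C\ge K$,
\[
\Bigl\|C^{-H}\sum_{0\le j<C}(\zeta_j-\beta B_j)\Bigr\|_2\le v/2 .
\]
\end{lemma}

\begin{proof}
By equivariance, $\zeta_0$ is centered, and its projection onto the linear functions of $U_1^{2L}$ has the form $\sum\phi_i\Pi U_i$ with scalar $\phi_i$. We have $\|\phi\|_*\le v$. Put $\beta=L^{H-1}\sum\phi_i$. Then $|\beta|\le Kv$ by \eqref{dual}.

Now $\zeta_0-\beta B_0$ is a sum of two terms of norm at most $Kv$. The first is linear in $U$, with coefficients that sum to zero. The second is orthogonal to the affine functions of $U_1^{2L}$. By Lemma~\ref{lem:cor} and (F3), their covariances with their own shifts by $jL$, $j\ge1$, are at most $Kv^2j^{2d-2}$ and $Kv^2j^{4d-2}$ respectively. The squared norm in the statement is thus at most $Kv^2C^{-2d}\sum_{j=1}^Cj^{4d-2}$. The factor multiplying $v^2$ tends to zero as $C\to\infty$, because $0<d<1/2$.
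\end{proof}

Choose integers $b_1>(1/2-d)^{-1}$ and $b_2>(b_1+2)/(\kappa-1)$. For $k\ge k_0$, set
\begin{gather*}
m_k=k^{b_1},\qquad M_k=k^{b_2},\qquad R_k=(M_k+3)m_k,\qquad C_k=k^2R_k,\\
L_{k+1}=C_kL_k,\qquad z_k=2^{-k},\qquad v_k=z_k^{1/16},\qquad\theta_k=\sum_{i=k_0-1}^{k-1}8i^{-2}.
\end{gather*}
Then $C_kM_k^{-\kappa}\to0$. We take $k_0$ large, and in particular so that $\theta_k\le1/5$ for all $k$. We take $L_{k_0}$ so large that Lemma~\ref{lem:test} applies with $\ell=m_kL_k$ and $M=M_k$ for all $k\ge k_0$. Let $\clip_k$ be the projection of $\R^{N_0}$ onto the centered ball of radius $z_k^{-1/8}$.

\begin{definition}
A \emph{decoder of level $k$} is a measurable map of $Y_1^{2L}$, where $L=L_k$, with three outputs:
\begin{itemize}
\item an invariant sign pattern $\hat s\in\{-1,1\}^{2L}$;
\item an invariant confidence $\lambda\in[0,\log(1/z_k)]$;
\item an equivariant vector $g\in\R^{N_0}$ with $|g|\le z_k^{-1/8}$.
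\end{itemize}
The output is \emph{good} if there is a sign $o$ such that $\hat s_i\ne oS_i$ at no more than $\theta_kL$ sites in each half of $(0,2L]$. Otherwise it is \emph{bad}, and we put $o=\hat s_1S_1$. Its \emph{weight} is $w=e^{-\lambda}$ if it is good and $w=e^{\lambda}$ if it is bad. The decoder is \emph{reliable} if
\begin{itemize}
\item[(R1)] $\E w\le2z_k$;
\item[(R2)] $\|og-\gamma B_0\|_2\le v_k$ for some number $\gamma$ with $|\gamma-1|\le\theta_k$;
\item[(R3)] $\Pr(\hat s_{2L}\ne oS_{2L})\le\theta_k$.
\end{itemize}
\end{definition}

Both $w$ and $og$ are unchanged under $(Y,S)\mapsto(-Y,-S)$. They are therefore functions of the data in $(0,2L]$.

\begin{lemma}\label{lem:step}
If $k_0\ge K$ and there is a reliable decoder of level $k\ge k_0$, then there is one of level $k+1$.
\end{lemma}

\begin{proof}
We drop the index $k$ and mark level $k+1$ by a prime.

\emph{Step 1: construction.} Apply the given decoder to the blocks $(jL,(j+2)L]$, $0\le j\le2C-2$. This gives $\hat s^j,\lambda_j,g_j,o_j$ and $w_j$. We call $j$ good or bad according to its output.

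Put $e_0=1$. Let $e_{j+1}=e_j$ if $\hat s^j$ and $\hat s^{j+1}$ agree on at least half of their common sites, and $e_{j+1}=-e_j$ otherwise. Put $\tau_j=e_jo_j$. Since $2\theta<1/2$,
\begin{equation}\label{glue}
\tau_j=\tau_{j+1}\quad\text{whenever $j$ and $j+1$ are good.}
\end{equation}

Let $\cA=[R,2C-R]$ and $\cA_0=[3R,2C-3R]$. For $j\in\cA$, evaluate the form $T$ of Lemma~\ref{lem:test}, with $\ell=mL$, at the vectors
\[
\hat V_t=\gamma^{-1}m^{-H}\sum_{j+tm\le i<j+(t+1)m}e_ig_i .
\]
Truncate the value to $[-\Lambda,\Lambda]$, where $\Lambda=\kappa\log M$, and call the result $T_j$. Define
\[
x_j=\lambda_j+T_j,\qquad x=\min_{\cA}x_j,\qquad x^0=\min_{\cA_0}x_j,\qquad\bar\lambda=\max(x^0,-x)\ge0 .
\]
Let $j^*$ be the first index at which $x$ is attained. If $x<0$, put $\bar e_j=-e_j$ for $j\ge j^*$. In all other cases put $\bar e_j=e_j$.

The new pattern is $\bar e_j\hat s^j$ on the first half of block $j$, and also on the second half of the last block. The other outputs are
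\[
\lambda'=\min\{\bar\lambda,\log(1/z')\},\qquad g'=\clip_{k+1}\Bigl(C^{-H}\sum_{j<C}\bar e_jg_j\Bigr).
\]
This is a decoder of level $k+1$. Its output is good if all but at most $7R$ indices are good and share one value of $\bar e_jo_j$. Indeed, each half then has at most $C\theta L+8RL=\theta'L'$ errors.

\emph{Step 2: a pathwise bound on the weight.} Define $T_j^*$ like $T_j$, with $o_ig_i$ in place of $e_ig_i$. We claim that
\begin{equation}\label{weight}
w'\le z'+\Upsilon,\qquad \Upsilon=\sum_{j\in\cA}w_je^{-T_j^*}+e^\Lambda\sum_{|i-j|>m}w_iw_j .
\end{equation}

Call $j\in\cA$ a \emph{center} if every bad index is within distance $m$ of $j$. Put $\varsigma=\tau_0\tau_{2C-2}$. If $j$ is a center, then \eqref{glue} and bilinearity give $T_j=\varsigma T_j^*$. If $j$ is not a center, then $w_i\ge1$ for some $i$ with $|i-j|>m$, and so $e^\Lambda w_j\le\Upsilon$. We always have $e^{-\lambda_j}\le w_j$, and $e^{\lambda_j}=w_j$ if $j$ is bad. For $j\in\cA$ we obtain:
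\begin{itemize}
\item[(a)] $e^{-x_j}\le\Upsilon$, unless $j$ is a center and $\varsigma=-1$;
\item[(b)] $e^{x_j}\le\Upsilon$ for bad $j$, unless $j$ is a center and $\varsigma=1$.
\end{itemize}

Suppose the new output is good. It suffices to show $e^{-\bar\lambda}\le\Upsilon$. Let $j_0\in\cA_0$ attain $x^0$. By (a), $e^{-x^0}\le\Upsilon$ unless $j_0$ is a center and $\varsigma=-1$. In that case \eqref{glue} shows that there is a bad index $j$. It is within $m$ of $j_0$, so it lies in $\cA$, and (b) gives $e^x\le e^{x_j}\le\Upsilon$.

Suppose the new output is bad. It suffices to show $e^{\bar\lambda}\le\Upsilon$. There are two cases.
\begin{itemize}
\item If $\bar\lambda=-x>0$, the signs were changed at $j^*$. The output would be good if $j^*$ were a center and $\varsigma=-1$. So (a) gives $e^{-x}\le\Upsilon$.
\item Otherwise $\bar\lambda=x^0\ge0$, and $\bar e_je_j$ is constant on $\cA_0$. At most $6R$ indices lie outside $\cA_0$, so $\cA_0$ must contain a bad index $j$. The output would be good if $j$ were a center and $\varsigma=1$. So (b) gives $e^{x^0}\le e^{x_j}\le\Upsilon$.
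\end{itemize}
This proves \eqref{weight}.

\emph{Step 3: proof of (R1).} By (R2), the vectors used in $T_j^*$ are within $k^Kv$ in $L^2$ of the exact block sums of Lemma~\ref{lem:test}, shifted by $jL$. The two values of $T$ are then within $k^Kv$ in $L^1$. After truncation of its argument, the function $t\mapsto e^{-t}$ is $e^\Lambda$-Lipschitz and at most $e^{-t}+e^{-\Lambda}$. Hence
\[
\E e^{-T_j^*}\le KM^{-\kappa}+k^Kv\le KM^{-\kappa}.
\]

In each term of $\Upsilon$, one factor depends on the data in a single block. The other depends on data at distance at least $mL/2$ from that block. By Lemma~\ref{lem:cor} and the choice of $b_1$, (F3) applies with $\rho=1/k$. Since $w\le1/z$ and $e^{-T_j^*}\le M^\kappa$, interpolation gives
\[
\|w_j\|_{1+\rho}\le2z\cdot z^{-2/k}=8z,\qquad\|e^{-T_j^*}\|_{1+\rho}\le KM^{-\kappa}M^{2\kappa/k}\le KM^{-\kappa}.
\]
Therefore $\E\Upsilon\le KCM^{-\kappa}z+k^Kz^2\le z'$ for large $k$. Now \eqref{weight} gives (R1).

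\emph{Step 4: proof of (R2) and (R3).} Let $\mathcal E$ be the event that some index $j$ is bad or has $\lambda_j<\Lambda$. On $\mathcal E$ some $w_j$ is at least $e^{-\Lambda}$, so $\Pr(\mathcal E)\le k^Kz$. Outside $\mathcal E$ we have $x\ge0$, all $\tau_j$ are equal, and the new output is good with $o'=\tau_0$. There, $\hat s'_{2L'}=o'S_{2L'}$ holds whenever the corresponding identity holds for the last block. Since $k^Kz\le8k^{-2}$, this proves (R3).

Put $\bar G=C^{-H}\sum_{j<C}o_jg_j$. Outside $\mathcal E$ we have $o'g'=\clip_{k+1}\bar G$. Apply Lemma~\ref{lem:avg} to $\zeta_0=o_0g_0-\gamma B_0$, and set $\gamma'=\gamma+\beta$. Then $|\gamma'-1|\le\theta'$ and $\|\bar G-\gamma'B_0'\|_2\le v/2$. Clipping is $1$-Lipschitz. It moves $\gamma'B_0'$ by at most $Kz^{1/8}$ in $L^2$, because $\|B_0'\|_4\le K$. Consequently, for large $k$,
\[
\|o'g'-\gamma'B_0'\|_2\le 2(z')^{-1/8}\Pr(\mathcal E)^{1/2}+v/2+Kz^{1/8}\le v'.\qedhere
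\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
Take $N_0=N$ for (ii), and the least admissible $N_0$ for (iii). Fix a large $k_0$ such that $2z_k+2\theta_k\le\delta/2$ for all $k\ge k_0$. Write $L=L_{k_0}$ and $z=z_{k_0}$.

Suppose an invariant pattern $\hat s$ equals $S_1^{2L}$ or $-S_1^{2L}$, except with probability $p$. Complete it to a decoder by
\[
\lambda=\log(1/z),\qquad g=\clip_{k_0}\Bigl(L^{-H}\sum_{i\le L}\hat s_i\Pi Y_i\Bigr).
\]
Then $\E w\le z+p/z$, the probability in (R3) is at most $p$, and
\[
\|og-B_0\|_2\le Kz^{1/8}+K\sigma L^{-d}+2z^{-1/8}\sqrt p .
\]
So the decoder is reliable if we first choose $L$ large and then make $p$ small.

For (ii), take $\hat s\equiv1$, so that $p\le2L\varepsilon$. For (iii), take $\hat s_1=1$ and $\hat s_{i+1}=\hat s_i\operatorname{sign}\langle Y_i,Y_{i+1}\rangle$. Since $r(1)>0$, the law of large numbers gives $p\to0$ as $N\to\infty$, uniformly in $\varepsilon$.

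Lemma~\ref{lem:step} now provides reliable decoders of all levels. At level $k$, the output is bad with probability at most $\E w\le2z_k$. Averaging over the first half of the block and using (R3), we find a site $i\le L_k$ with
\[
\Pr\bigl(S_{2L_k}\ne S_i\hat s_i\hat s_{2L_k}\bigr)\le2z_k+2\theta_k\le\delta/2 .
\]
By stationarity, $\E|\E[S_0\mid\cY_0\vee\cX_{-n}]|\ge1-\delta$ for $n=L_k$. The left side is nonincreasing in $n$, so the bound holds for all $n$. By the Markov property this is \eqref{order}. Letting $n\to\infty$ gives $\E[S_0\mid\cG_0]\ne0$, whereas $\E[S_0\mid\cY_0]=0$. By \eqref{kunita}, the filter is not uniquely ergodic.
\end{proof}

To justify Remark~\ref{rem:reach}, add the erasure marks to the i.i.d.\ data. In the first decoder, sum only the observations that were not erased, and divide by the probability of non-erasure. This adds an error $O(L^{-d})$ in (R2). The rest of the proof of (ii) is unchanged.

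\subsection{Arbitrary channels}
\begin{proof}[Proof of Theorem~\ref{thm:all}]
By Lemma~\ref{lem:dark}(a) and \eqref{local}, it suffices to show that $\pi_0^+=\pi_0^-$ almost surely. Suppose this fails.

\emph{Step 1: two singular stationary laws.} Consider the Markov chain $(\Xi_t,X_t)$ on $\Z^2\times\X$ in which $X$ moves by $\T$ and emits an observation, and both components of $\Xi$ are then updated by $F$. Define initial laws $\nu^\pm$ by drawing $\Xi_0$ with the law of $(\pi_0^+,\pi_0^-)$ and then drawing $X_0$ from $\pi_0^\pm$.

By Lemma~\ref{lem:dark}, under either law the process $\Xi$ is distributed as the stationary process $(\pi_t^+,\pi_t^-)$. Given $\Xi_0$ and $Y_1$, the state $X_1$ has law $F(\pi_0^\pm,Y_1)$. Hence $\nu^+$ and $\nu^-$ are distinct invariant measures.

The positive and negative parts of $\nu^+-\nu^-$ are then invariant as well. Normalize them, and let $\mathsf P$ and $\mathsf P'$ be the resulting stationary path laws. By linearity, $\Xi$ has the same law under both. Under both, $X$ is the stationary signal, since $\mu$ is unique. In particular, in the two-sided extensions $X_0$ is the same function of $(U_t,S_t)_{t\le0}$. The two laws of $(\Xi_t,U_t,S_t)_{t\le0}$ are therefore mutually singular. Let $\omega_l$ be the mass of the minimum of the two laws of $(\Xi_t,U_t,S_t)_{1\le t\le l}$. Stationarity and martingale convergence give $\omega_l\to0$.

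\emph{Step 2: keeping two copies together.} Choose $4Nd\tan(\pi d)/\pi<u'<u<8$. Then choose $b>0$ with $\alpha:=u(1+\pi^2/b^2)/8<1$. Put $p=1-u'/u$ and
\[
v_k(x,x')=\sum_{i\le k}|\Delta_i(x)-\Delta_i(x')|^2,\qquad G_n=\{v_n\le u\log n\}.
\]
By Lemma~\ref{lem:delta} and Markov's inequality, for large $n$ every coupling of $\mu$ with itself gives $G_n$ mass at least $p$.

Given $(x,x')$, let $\Lambda_k$ be the log-likelihood ratio of $U_1^k$ under $\Pr_{x'}$ relative to $\Pr_x$. Kill a path as soon as $|\Lambda_k|>b$. On paths alive at time $k$, the two laws of $(U_1^k,S_1^k,Y_1^k)$ differ by a factor at most $K_0$, where $K_0$ is $e^b$ divided by the least transition probability of $S$.

By \eqref{white}, under $\Pr_x$ the process $\Lambda_k$ has the law of $\mathsf B(v_k)-v_k/2$, with $\mathsf B$ a Brownian motion. The martingale $e^{\pi^2t/8b^2}\cos(\pi\mathsf B(t)/2b)$ shows that $\mathsf B$ stays in $[-b,b]$ up to time $v$ with probability at least $e^{-\pi^2v/8b^2}$. The Cameron--Martin formula now gives
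\begin{equation}\label{survive}
\Pr\nolimits_x(\text{alive at time }n)\ge e^{-b/2-v_n/8-\pi^2v_n/8b^2}\ge e^{-b/2}n^{-\alpha}\qquad\text{for }(x,x')\in G_n .
\end{equation}

\emph{Step 3: packing.} Choose $l$ with $K_0\omega_l\le p/8$, and put $\epsilon=p/(8l)$. These numbers do not depend on $n$. Fix a large $n$. Let $\mathsf P_t$ and $\mathsf P_t'$ be the path laws on $[0,t]$. Let $\Gamma_t$ be their coupling in which the $\Xi$-paths coincide and the $X$-paths are conditionally independent given the $\Xi$-path.

We construct measures $\beta_t\le\Gamma_t$ of mass $\epsilon$, carried by pairs of paths whose final signal states lie in $G_n$. Given $\beta_s$, continue each of its two paths by the Markov kernel, with the killing of Step 2. Let $\alpha_{s,t}$ and $\alpha'_{s,t}$ be the resulting measures on paths up to time $t\ge s$. We require that
\begin{equation}\label{pack}
\sum_{s\le t}\alpha_{s,t}\le\mathsf P_t,\qquad\sum_{s\le t}\alpha'_{s,t}\le\mathsf P'_t .
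\end{equation}

Suppose this has been achieved before time $t$. Continuation and killing preserve domination. So the sums over $s<t$ have densities $h,h'\le1$ with respect to $\mathsf P_t,\mathsf P_t'$. We bound their masses.
\begin{itemize}
\item The terms with $t-s<l$ contribute at most $\epsilon l=p/8$ to each sum.
\item Project the other terms onto the last $l$ values of $(\Xi,U,S)$. The two projected sums differ by a factor at most $K_0$, since paired paths have the same $\Xi_s$. By domination, each has mass at most $K_0\omega_l\le p/8$.
\end{itemize}
Thus $h$ and $h'$ each have integral at most $p/4$. The measure $\mathbf 1_{G_n}(1-h)(1-h')\Gamma_t$ then has mass at least $p/2$. Its marginals are at most $(1-h)\mathsf P_t$ and $(1-h')\mathsf P_t'$. Scale it down to mass $\epsilon$ and call it $\beta_t$. This gives \eqref{pack} at time $t$.

At time $n$, \eqref{survive} and \eqref{pack} yield $1\ge\epsilon\,e^{-b/2}n^{1-\alpha}$. This is false for large $n$, and the proof is complete.
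\end{proof}

\end{document}
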